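\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Random Fourier features on a region]{Sharp generalisation error and optimal sampling density for random Fourier features on a region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random Fourier features with $K$ independent lattice frequencies when the data occupy a fraction $\alpha<1$ of the periodic cell, as they do in wind field reconstruction. Kiessling, Str\"om and Tempone gave an $O(1/K)$ bound on the generalisation error and minimised it by the sampling density $\rho\propto\|\hat f\|$. We show that frequencies around which $K\rho$ stays above a fixed level greater than $\log\frac1{1-\alpha}$ drop out of this bound at an exponential rate. This holds for every data distribution on the region, and the level is sharp. For uniform data and homogeneous fields with a power law spectrum, we find the smallest error over all densities, including its leading constant. The optimal density is a logarithm of the spectrum, truncated at the same level. For stretched exponential spectra we find the exact exponent of the error.
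\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A wind field over a country is not periodic. To represent it by a Fourier series, one places the country inside a larger periodic cell and measures the fit only where there are data. Kiessling, Str\"om and Tempone \cite{KST} do this with a period two to three times the size of the region. They draw $K$ lattice frequencies independently from a density $\rho$ and fit the amplitudes by penalised least squares. Their main proposition bounds the expected loss above the noise level by a multiple of $1/K$, and shows that the bound is smallest when $\rho$ is proportional to the size of the Fourier coefficients.

That bound, like its predecessor in \cite{KKPSS}, rests on the Monte Carlo argument used by Barron \cite{Barron}. The later works \cite{KPST,Huang} develop resampling methods aimed at the same density. Faster rates are known by other methods. Siegel and Xu \cite{SX} obtain them with optimised frequencies, and Bach \cite{Bach} with independent frequencies drawn according to leverage scores. The strongest results of the latter kind that we know are those of Ming and Yu \cite{MY}. They prove algebraic, stretched exponential and faster rates on bounded domains, with frequencies in $\R^d$. These rates are upper bounds in terms of $K/\log K$, with unspecified constants. They do not determine the smallest error of the fitted model, or the density that attains it.

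This paper addresses both questions for the lattice model of \cite{KST}. The answers depend on the fraction $\alpha$ of the cell that the region occupies. On the region, a frequency that was never drawn can be rebuilt from its neighbours. We prove that this happens with exponential accuracy once the expected number of draws per lattice point exceeds $\log\frac1{1-\alpha}$, and we prove a converse that applies to all densities. For power law spectra we then identify the optimal density and the asymptotic error, with its constant.

Sections~\ref{sec:problem} and~\ref{sec:models} fix the setting and the benchmarks. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} compares them with earlier work. The formal propositions and their proofs are in the Appendix.

\section{Problem formulation}\label{sec:problem}

Let $X=(\R/2\pi\Z)^d$, with Lebesgue measure normalised so that $|X|=1$. The region is a nonempty compact set $\Omega\subset X$ with $\alpha=|\Omega|<1$. We assume nothing about its boundary. Write $e_\omega(x)=e^{i\omega\cdot x}$, $\jb\omega=1+|\omega|$ and $Q_L=\{-L,\dots,L\}^d$. The volume of the unit ball in $\R^d$ is $v_d$.

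\subsection{Data}
The field is $f=\sum_{\omega\in\Z^d}\hat f(\omega)e_\omega$ with $\hat f(\omega)\in\C^n$. An observation is $u=f(x)+\epsilon$. The position $x$ has a distribution $\mu$ carried by $\Omega$, and the noise is independent of $x$, with mean zero and $\E\|\epsilon\|^2=\sigma^2$. Horizontal wind is the case $d=n=2$. The norms of $L^2(\mu)$ and $L^2(X)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_X$.

We consider two kinds of fields. A \emph{fixed field} is any $f$ with $\sum\|\hat f(\omega)\|<\infty$. A \emph{homogeneous field} is a random $f$ with
\[
\E\big[\hat f(\omega)\hat f(\omega')^*\big]=0\quad(\omega\ne\omega'),\qquad S(\omega):=\E\|\hat f(\omega)\|^2,\qquad\sum_\omega S(\omega)<\infty .
\]
We call $S$ its spectrum. Stationary fields on $X$ are homogeneous, and so is a uniformly random translate of a fixed field.

\subsection{Quality of fit}
Let $\cL$ be a differential operator of order at most $m$ with constant matrix coefficients. This covers both Sobolev and divergence penalties. For $\lambda\ge0$ the loss is $\ell(\beta(x),u)=\|\beta(x)-u\|^2+\lambda\|\cL\beta\|_X^2$. Its expectation over the data is $\sigma^2+\mathcal Q(f,\beta)$, where
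\[
\mathcal Q(f,\beta)=\|f-\beta\|_\mu^2+\lambda\|\cL\beta\|_X^2 .
\]

\section{Models}\label{sec:models}

\subsection{Random Fourier features}
Draw $\omega_1,\dots,\omega_K$ independently from a probability density $\rho$ on $\Z^d$, and put $\Lambda=\{\omega_1,\dots,\omega_K\}$. The model is $\beta=\sum_k\beta_ke_{\omega_k}$ with $\beta_k\in\C^n$. Its generalisation error above the noise level is
\[
\cE_K(f,\rho)=\E\Big[\min_{\beta_1,\dots,\beta_K}\mathcal Q(f,\beta)\Big].
\]
For a homogeneous field the expectation also runs over $f$, which is independent of the frequencies. The density may then depend on $S$, and the amplitudes on the realisation of $f$.

\subsection{Benchmarking models}

\subsubsection{Monte Carlo amplitudes}
For a fixed field, the amplitudes $\beta_k=\hat f(\omega_k)/(K\rho(\omega_k))$ make $\beta$ and $\cL\beta$ unbiased averages of independent terms. Computing the two variances gives $\E\mathcal Q(f,\beta)\le\cM_K(f,\rho)$, where
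\begin{equation}\label{eq:MC}
\cM_K(f,\rho)=\frac1K\bigg(\sum_\omega\frac{\|\hat f(\omega)\|^2+\lambda\|\widehat{\cL f}(\omega)\|^2}{\rho(\omega)}-\|f\|_\mu^2\bigg)+\lambda\|\cL f\|_X^2 .
\end{equation}
Here $0/0=0$, and the value $+\infty$ is allowed. For $\lambda=0$, Jensen's inequality turns \eqref{eq:MC} into the bound of \cite{KST}, up to the normalisation of $\hat f$.

The last term of \eqref{eq:MC} is absent from the cited version of \cite{KST}, but some such term is needed when $\lambda>0$ is fixed. Indeed, for data uniform on $X$, an error tending to zero would force $\cL f=0$. We therefore use \eqref{eq:MC} as the benchmark.

\subsubsection{Arbitrary linear spaces}
Let $\alpha>0$, let $\mu$ be uniform on $\Omega$, and let $\lambda=0$. Suppose that each component of a homogeneous field is fitted in a finite-dimensional space $V\subset L^2(\Omega)$, possibly random but independent of $f$. Let $P$ be the orthogonal projection of $L^2(X)$ onto $V$, and put $q(\omega)=\E\|Pe_\omega\|_X^2$. Since cross terms vanish, the expected error equals
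\begin{equation}\label{eq:linear}
\sum_\omega S(\omega)\Big(1-\frac{q(\omega)}\alpha\Big),\qquad\text{where}\quad0\le q\le\alpha,\quad\sum_\omega q(\omega)=\E\dim V .
\end{equation}
It is thus at least the sum of $S$ with its $\lceil\E\dim V/\alpha\rceil$ largest terms removed.

\section{Results}\label{sec:results}

The results involve a critical level and, for $\alpha>0$, a convex nonincreasing function that vanishes from that level on:
\[
t_\alpha=\log\frac1{1-\alpha},\qquad\Phi(t)=\Big(1-\frac{1-e^{-t}}\alpha\Big)_+,\quad t\ge0 .
\]

\subsection{An improved bound for every field}
Fix $t>t_\alpha$, and measure how deep a frequency lies inside the well sampled part of the lattice by
\[
D(\omega)=\min\{|\omega-\omega'|_\infty:\ K\rho(\omega')<t\}.
\]
For $A\subset\Z^d$ put $f_A=\sum_{\omega\in A}\hat f(\omega)e_\omega$. Proposition~\ref{prop:fixed} gives constants $c,C>0$, depending only on $\Omega$, $t$ and $\cL$, such that
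\begin{equation}\label{eq:main}
\sqrt{\cE_K(f,\rho)}\le\sqrt{\cM_K(f-f_A,\rho)}+C\sum_{\omega\in A}\|\hat f(\omega)\|\Big(e^{-cD(\omega)}+\big(\lambda\jb\omega^{2m}\big)^c\Big)
\end{equation}
for every fixed field and all $\mu,\rho,K,\lambda$ and $A$. The choice $A=\emptyset$ is the benchmark \eqref{eq:MC}. Other choices remove the well sampled frequencies from the Monte Carlo term. The statement is false for every $0<t<t_\alpha$.

\subsection{The exact error and the optimal density}\label{sec:exact}
Let $\alpha>0$, let $\mu$ be uniform on $\Omega$, and let $f$ be homogeneous. Assume that $S(\omega)/h(\omega)\to1$ as $|\omega|\to\infty$, where $h$ is positive and continuous on $\R^d\setminus\{0\}$, and $h(r\xi)=r^{-a}h(\xi)$ for $r>0$, with $a>d$. Put
\[
b=\frac da,\qquad v=\vol\{h\ge1\},\qquad\theta=\Big(v\,\frac{1-(1-\alpha)^b}b\Big)^{1/b}.
\]
The penalty weight $\lambda=\lambda_K$ may be zero, or any nonnegative sequence with
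\begin{equation}\label{eq:lambda}
\lambda_K\sum_{|\omega|\le K^{1/d}}\jb\omega^{2m-a}=o(K^{1-a/d}).
\end{equation}
Proposition~\ref{prop:exact} shows that, as $K\to\infty$,
\begin{equation}\label{eq:exact}
\inf_\rho\cE_K(f,\rho)=(1+o(1))\,\frac{b\,\theta}{\alpha(1-b)}\,K^{1-a/d}.
\end{equation}
The infimum runs over all densities on $\Z^d$. It is attained asymptotically by densities that differ by $o(1)$ in $\ell^1$ from
\begin{equation}\label{eq:density}
\rho_K^*(\omega)\ \propto\ \min\Big\{t_\alpha,\ \log_+\frac{K^{a/d}S(\omega)}\theta\Big\}.
\end{equation}
This density is flat at low frequencies, then falls logarithmically, and then vanishes. Neither \eqref{eq:exact} nor \eqref{eq:density} depends on the shape of the region.

\subsection{Rates for fixed fields}
Let $\lambda=0$. Corollary~\ref{cor:rates} draws two consequences. If $s\ge0$ and $\sum\jb\omega^s\|\hat f(\omega)\|\le1$, then for every $\mu$
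\begin{equation}\label{eq:barron}
\inf_\rho\cE_K(f,\rho)\le CK^{-1-2s/d}.
\end{equation}
The moment assumption of \cite{KST} corresponds to $d=2$ and $s=4m$, so $K^{-1}$ improves to $K^{-1-4m}$.

Next let $\mathcal G$ be the class of fields with $\|\hat f(\omega)\|\le e^{-\kappa|\omega|^\gamma}$, where $\kappa>0$ and $0<\gamma<1$. If $\alpha>0$ and $\mu$ is uniform on $\Omega$, then
\begin{equation}\label{eq:gevrey}
\inf_\rho\sup_{f\in\mathcal G}\cE_K(f,\rho)=\exp\bigg(-(2\kappa+o(1))\Big(\frac K{v_dt_\alpha}\Big)^{\gamma/d}\bigg).
\end{equation}
The upper bound holds for every $\mu$ on $\Omega$.

\section{Discussion}\label{sec:discussion}

The density of \cite{KST} minimises an upper bound, whereas \eqref{eq:density} asymptotically minimises the error itself. The two differ in rate. In the setting of Section~\ref{sec:exact}, the density $\rho\propto\sqrt S$ exists only for $a>2d$. On average it produces at most $\sum\min\{1,K\rho(\omega)\}=O(K^{2d/a})$ distinct frequencies. By \eqref{eq:linear} its error is at least $cK^{-2+2d/a}$, which exceeds \eqref{eq:exact} by a power of $K$.

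With the right density, independent sampling loses little. By \eqref{eq:linear}, every $K$-dimensional space chosen independently of $f$ has error at least $(1+o(1))\frac b{1-b}v^{1/b}(K/\alpha)^{1-1/b}$. The ratio of \eqref{eq:exact} to this quantity tends to
\[
\Big(\frac{1-(1-\alpha)^b}{\alpha b}\Big)^{1/b}=1+O(\alpha).
\]
A planar region with a period at least twice its size has $\alpha\le1/4$, and a Kolmogorov spectrum has $a=8/3$. The ratio is then below $1.05$. Random Fourier features thus come within five percent of the best linear space, without any knowledge of the shape of the region.

For stretched exponential spectra, Ming and Yu \cite[Theorems 3.2 and 3.4]{MY} obtain the rate $\exp(-c(K/\log K)^{\gamma/d})$ with high probability, using frequencies in $\R^d$. Formula \eqref{eq:gevrey} has no logarithm and gives the best constant for lattice frequencies. No bound that also covers data on the whole cell can reach this rate. For uniform data on $X$ the error is $\sum\|\hat f(\omega)\|^2(1-\rho(\omega))^K$. Some $\omega$ with $|\omega|\le K^{1/(d+\gamma)}$ has $K\rho(\omega)\le CK^{\gamma/(d+\gamma)}$, so the worst error over $\mathcal G$ is at least $\exp(-C'K^{\gamma/(d+\gamma)})$. The rate \eqref{eq:barron}, on the other hand, is known for optimised frequencies \cite{SX}. We record it for direct comparison with \cite{KST}.

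Several ingredients are borrowed. The role of $|\Omega|$ as a critical density goes back to Landau \cite{Landau}. Random exponential systems on an interval were studied in \cite{SU}, and Lyons \cite{Lyons} proved completeness on arbitrary subsets of the circle for determinantal frequencies. Lemma~\ref{lem:rank} is an auxiliary statement of this type, for which we claim no novelty. Its proof combines von Neumann dimension with the scheme of an area identity and a sharp threshold, used for erasure codes in \cite{RM}. The differential inequality in the proof of Lemma~\ref{lem:exp} is due to Grimmett and Piza \cite{GP}. Without the truncation at $t_\alpha$, the allocation \eqref{eq:density} is Koopman's rule from search theory \cite{Koopman}.

As in \cite{KST}, the results concern the expected loss and densities built from the spectrum. They do not address finitely many observations or the convergence of a Metropolis sampler. The constants in \eqref{eq:main} are not explicit. The lower bounds assume uniform data on $\Omega$, and they do not cover densities that depend on the phases of the Fourier coefficients.

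\section{Conclusion}

On a region that fills a fraction $\alpha$ of the cell, resolving a large band of frequencies costs $\log\frac1{1-\alpha}$ independent draws per lattice point. This improves the Monte Carlo bound for every data distribution on the region. It also determines the optimal density and the leading constant for power law spectra, and the exponent for stretched exponential spectra.

\section{Appendix}

Let $(U_\omega)_{\omega\in\Z^d}$ be independent and uniform on $(0,1)$, and put $\Lambda_p=\{\omega:U_\omega\le p\}$. For a compact set $\Sigma\subset X$ write $\Sigma^\eps=\Sigma+[-\eps,\eps]^d$, so that $|\Sigma^\eps|\to|\Sigma|$ as $\eps\to0$. Let $V_\Sigma(\Gamma)$ be the closed span in $L^2(X)$ of the functions $1_\Sigma e_\omega$, $\omega\in\Gamma$.

We pass from $K$ draws to independent inclusions in the usual way. Extend $\omega_1,\omega_2,\dots$ to an infinite independent sequence, and let $N$ be an independent Poisson variable with mean $\vartheta K$. The set $\Gamma_\vartheta=\{\omega_1,\dots,\omega_N\}$ contains the lattice points independently, with probabilities $1-e^{-\vartheta K\rho(\omega)}$. It lies in $\Lambda$ unless $N>K$. For $\vartheta<1$, Chernoff's bound gives $\Prob(N>K)\le e^{-c(\vartheta)K}$ with $c(\vartheta)>0$.

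\subsection{Three lemmas}

\begin{lemma}\label{lem:rank}
Let $\Sigma$ be compact, and let $P_p$ be the orthogonal projection onto $V_\Sigma(\Lambda_p)$. Then $\E\|P_pe_\omega\|_X^2=\min\{p,|\Sigma|\}$ for all $\omega$ and all $p\in[0,1]$.
\end{lemma}

\begin{proof}
Consider uniformly bounded random operators $G=G(U)$ on $L^2(X)$ such that
\[
\langle G(U)e_{\omega+k},e_{\omega'+k}\rangle=\langle G(U_{\cdot+k})e_\omega,e_{\omega'}\rangle\qquad\text{for all }\omega,\omega',k .
\]
This class contains $P_p$ and is closed under sums, products, adjoints and polar decomposition. Put $\tr G=\E\langle Ge_0,e_0\rangle$, and let $\rk G$ be the value of $\tr$ at the projection onto the closure of the range of $G$. By stationarity,
\[
\tr G^*G=\sum_k\E|\langle Ge_0,e_k\rangle|^2=\sum_k\E|\langle Ge_{-k},e_0\rangle|^2=\tr GG^*.
\]
Applied to the partial isometry in the polar decomposition, this gives $\rk G=\rk G^*$. Hence the rank of a product is at most that of each factor.

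We must compute $r(p)=\tr P_p$, which satisfies $r(0)=0$ and $r(1)=|\Sigma|$. We first show that
\begin{equation}\label{eq:area}
r(p)=\int_0^p\chi_\Sigma(y)\,dy,\qquad\chi_\Sigma(p):=\Prob\big(1_\Sigma\notin V_\Sigma(\Lambda_p\setminus\{0\})\big).
\end{equation}
Let $p<p+\eta\le1$. Let $Y$ be the projection $1_\Sigma-P_p$, and let $\Pi$ project onto the closed span of the $e_\omega$ with $\omega\in\Lambda_{p+\eta}\setminus\Lambda_p$. Then $P_{p+\eta}-P_p$ projects onto the closure of the range of $Y\Pi$. The range of $\Pi Y$ is orthogonal to $e_0$ when $Y\Pi e_0=0$. Therefore
\[
0\le r(p+\eta)-r(p)=\rk(\Pi Y)\le\Prob(Y\Pi e_0\ne0)=\eta\chi_\Sigma(p).
\]
In particular, $r$ is $1$-Lipschitz.

For a lower bound fix $\zeta>0$. Let $W$ be diagonal, with entry $1/\|Ye_\omega\|_X$ where $\|Ye_\omega\|_X>\zeta$ and entry zero elsewhere. The operator $G=W\Pi Y\Pi W$ is positive and has diagonal entries in $\{0,1\}$. Moreover $\tr G=\eta\chi^\zeta$, where $\chi^\zeta$ is the probability that $1_\Sigma$ is at distance more than $\zeta$ from $V_\Sigma(\Lambda_p\setminus\{0\})$. Given $\Lambda_p$, the remaining points enter $\Lambda_{p+\eta}$ independently with probability $\eta/(1-p)$. Since $\sum_k|\langle Ye_0,e_k\rangle|^2\le1$, we get
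\[
\tr G^2\le\tr G+\zeta^{-4}\eta^2(1-p)^{-2}.
\]
The inequality $1_{y>0}\ge2y-y^2$ now gives
\[
\rk(\Pi Y)\ge\rk G\ge2\tr G-\tr G^2\ge\eta\chi^\zeta-\zeta^{-4}\eta^2(1-p)^{-2}.
\]
Letting $\eta\to0$ and then $\zeta\to0$ shows that $r$ has right derivative $\chi_\Sigma$. This proves \eqref{eq:area}.

Suppose that $\chi_\Sigma(p)>0$. The event that $1_\Sigma\notin V_\Sigma(\Lambda_p\setminus Q_L)$ for some $L$ is a tail event of positive probability, so it is almost sure. On this event there is $g\in L^2(\Sigma)$ with $\hat g(0)\ne0$ and $\hat g=0$ on $\Lambda_p\setminus Q_L$. Exponentials are linearly independent on a cube. So for every small $\eps>0$ there is $\varphi\in L^2([-\eps,\eps]^d)$ with $\hat\varphi(0)=1$ and $\hat\varphi=0$ on $Q_L\setminus\{0\}$. The function $g*\varphi$ shows that $\chi_{\Sigma^\eps}(p)=1$. Since $\chi_{\Sigma^\eps}$ is nonincreasing, \eqref{eq:area} for $\Sigma^\eps$ gives $p\le|\Sigma^\eps|$. Thus $p\le|\Sigma|$.

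It follows that $r=|\Sigma|$ on $[|\Sigma|,1]$. As $r$ is $1$-Lipschitz and $r(0)=0$, it equals $p$ on $[0,|\Sigma|]$.
\end{proof}

Lemma~\ref{lem:rank} carries no rate. The next lemma supplies an exponential rate in the uniform norm, all the way down to the critical density.

\begin{lemma}\label{lem:exp}
Let $\alpha<p<1$. There are $c,C>0$ such that for every integer $L\ge0$ some random trigonometric polynomial $T$ with frequencies in $\Lambda_p\cap Q_L$ satisfies
\[
\E\sup_\Omega|1-T|^2\le Ce^{-cL},\qquad\sup_X|T|\le2e^{CL}.
\]
\end{lemma}

\begin{proof}
After a small enlargement we may assume that $\Omega$ contains a cube. Let $T$ be a best uniform approximation of $1$ on $\Omega$ with the allowed frequencies. Then $|1-T|\le1$ on $\Omega$. By Tur\'an's lemma (see \cite{Nazarov}), for each arc $I$ there is $C_I$ such that a trigonometric polynomial of degree at most $L$ is bounded on the circle by $C_I^L$ times its maximum on $I$. Applying this in each variable gives the second estimate.

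For the first estimate we argue by duality. Call a site $k\in\Z^d$ \emph{$(\Sigma,L)$-good for $\Gamma$} if
\[
|\hat\nu(k)|\le\tfrac12\|\hat\nu\|_\infty
\]
for every complex measure $\nu$ on $\Sigma$ whose Fourier coefficients vanish on $\Gamma\cap(k+Q_L)$. Goodness persists when $\Gamma$ or $L$ grows, or when $\Sigma$ shrinks. Multiplying $\nu$ by an exponential shows that it is invariant under a common translation of $k$ and $\Gamma$.

Choose $s_0\in(0,1)$ with $p-s_0>|\Omega^{2s_0}|$. For $0\le s\le s_0$, let $w(s,L)$ be the probability that $0$ is not $(\Omega^s,L)$-good for $\Lambda_{p-s}$. It is nondecreasing in $s$ and nonincreasing in $L$.

\smallskip
\emph{Step 1: $w(s_0,L)\to0$.}
Let $\varphi$ be the indicator of $[-s_0,s_0]^d$, normalised to have integral one. Let $\nu$ be a measure on $\Omega^{s_0}$ with $\hat\nu=0$ on $\Lambda_{p-s_0}\cap Q_L$, and put $\Sigma=\Omega^{2s_0}$. The function $\nu*\varphi$ is supported in $\Sigma$, has norm at most $\|\hat\nu\|_\infty\|\varphi\|_X$, and is orthogonal to $V_\Sigma(\Lambda_{p-s_0}\cap Q_L)$. Hence
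\[
|\hat\nu(0)|\le\|\hat\nu\|_\infty\|\varphi\|_X\operatorname{dist}\big(1_\Sigma,V_\Sigma(\Lambda_{p-s_0}\cap Q_L)\big).
\]
By Lemma~\ref{lem:rank} the distance tends to zero almost surely.

\smallskip
\emph{Step 2: a cube of good sites tolerates deletions.}
Let $0<\eps\le1$, let $M\ge8/\eps$ be an integer, and put $\zeta=(\eps/(40d))^2$. Suppose that every site of $Q_M$ is $(\Sigma^\eps,L)$-good for $\Gamma$. Let $F\subset\Z^d\setminus\{0\}$ have at most $\zeta M$ points. We claim that every measure $\nu$ on $\Sigma$ with $\hat\nu=0$ on $(\Gamma\setminus F)\cap Q_{L+M}$ satisfies
\begin{equation}\label{eq:maxp}
|\hat\nu(0)|\le e^{1-\eps M/4}\|\hat\nu\|_\infty\le\tfrac12\|\hat\nu\|_\infty .
\end{equation}
Put $J=\{|k|_\infty:k\in F\}$, $j=\#J$ and $l=\lfloor\eps M/e\rfloor$. Then $2j\le\eps M/800<l$. Define
\[
\psi(y)=\Big(\frac{\sin(\eps y/l)}{\eps y/l}\Big)^l\prod_{i\in J}\Big(1-\frac{y^2}{i^2}\Big),\qquad\Psi(k)=\psi(k_1)\cdots\psi(k_d).
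\]
The function $\psi$ is entire of exponential type $\eps$ and square integrable on $\R$. By the Paley--Wiener theorem, $\Psi$ is the coefficient sequence of an integrable function supported in $[-\eps,\eps]^d$. Also $\Psi(0)=1$ and $\Psi=0$ on $F$.

The elements of $J$ are distinct positive integers, so the product over $J$ has modulus at most $(\max\{M,|y|\}^j/j!)^2$. Furthermore
\[
(M^j/j!)^2\le(e/\zeta)^{2\zeta M}\le e^{4\sqrt\zeta M}=e^{\eps M/(10d)}.
\]
The first factor of $\psi$ has modulus at most one, and at most $e^{-l}(M/|y|)^l$ for $|y|>M$. Thus $|\psi(y)|\le e^{\eps M/(10d)}$ on $\R$, with an extra factor $e^{-l}$ when $|y|>M$. Consequently
\[
|\Psi(k)|\le e^{\eps M/10-l}\le e^{1-\eps M/4},\qquad k\notin Q_M .
\]
Now $H=\hat\nu\Psi$ is the coefficient sequence of a measure on $\Sigma^\eps$, and it vanishes on $\Gamma\cap Q_{L+M}$. Goodness gives $|H|\le\frac12\|H\|_\infty$ on $Q_M$. Hence $\|H\|_\infty=\sup_{k\notin Q_M}|H(k)|$. Since $H(0)=\hat\nu(0)$, this proves \eqref{eq:maxp}.

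\smallskip
\emph{Step 3: tolerance makes failure unlikely.}
Put $c_0=2(1-p)/(40d)^2$. For $0\le s<s+\eps\le s_0$ and integers $M\ge8/\eps$, we claim that
\begin{equation}\label{eq:rec}
(2M+1)^dw(s+\eps,L)\le\frac{1-p}2\quad\Longrightarrow\quad w(s,L+M)\le e^{-c_0\eps^3M}.
\end{equation}
Let $\mathcal A$ be the family of sets $\Gamma\subset Q_{L+M}$ for which $0$ is not $(\Omega^s,L+M)$-good. It is closed under taking subsets, and a point mass shows that it contains $\emptyset$. Let $Z(\Gamma)$ be the least number of deletions that bring $\Gamma$ into $\mathcal A$. The function $Z$ is nondecreasing. So is $\#\Gamma-Z$, the size of a largest subset of $\Gamma$ in $\mathcal A$.

Let $\Prob_y$ be the law of $\Lambda_y\cap Q_{L+M}$. By Harris' inequality, a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. As $Z=0$ on $\mathcal A$,
\[
y(1-y)\frac{d}{dy}\Prob_y(\mathcal A)=\Cov_y(\#\Gamma,1_{\mathcal A})\le\Cov_y(Z,1_{\mathcal A})=-\Prob_y(\mathcal A)\,\E_yZ .
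\]
Take $y=p-s-\eps$. Under the hypothesis of \eqref{eq:rec}, with probability at least $(1-p)/2$ we have $0\notin\Gamma$ and every site of $Q_M$ is $(\Omega^{s+\eps},L)$-good. Step 2 then gives $Z>\zeta M$. Hence $\E_yZ\ge(1-p)\zeta M/2$ for this and all larger $y$. Since $y(1-y)\le1/4$, integrating the derivative of $\log\Prob_y(\mathcal A)$ from $p-s-\eps$ to $p-s$ proves \eqref{eq:rec}.

\smallskip
\emph{Step 4: iteration.}
For $j\ge1$ put
\[
\eps_j=2^{-j-1}s_0,\qquad s_j=s_{j-1}-\eps_j,\qquad M_j=16^jM_0,\qquad L_j=L_{j-1}+M_j .
\]
Then $s_j>s_0/2$, $L_j\le L_0+2M_j$ and $\eps_j^3M_j=2^{j-3}s_0^3M_0$. Choose the integer $M_0$ so large that, for all $j\ge1$,
\[
\eps_jM_j\ge8,\qquad(2M_{j+1}+1)^de^{-c_0\eps_j^3M_j}\le(1-p)/2 .
\]
By Step 1, choose $L_0$ with $(2M_1+1)^dw(s_0,L_0)\le(1-p)/2$. Induction with \eqref{eq:rec} gives $(2M_{j+1}+1)^dw(s_j,L_j)\le(1-p)/2$ for all $j\ge0$.

Let $M\ge M_1$. Taking $j$ with $M_j\le M<M_{j+1}$, we get
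\[
(2M+1)^dw(s_0/2,L_0+2M)\le(1-p)/2 .
\]
One more use of \eqref{eq:rec}, with $s=\eps=s_0/4$, yields $w(s_0/4,L_0+3M)\le e^{-c_1M}$, where $c_1=c_0(s_0/4)^3$. So, outside an event of probability at most $(2M+1)^de^{-c_1M}$, every site of $Q_M$ is $(\Omega^{s_0/4},L_0+3M)$-good for $\Lambda_p$.

In that case apply \eqref{eq:maxp} with $\Sigma=\Omega$ and $F=\emptyset$. Every measure on $\Omega$ of total variation one whose coefficients vanish on $\Lambda_p\cap Q_{L_0+4M}$ has $|\hat\nu(0)|\le e^{1-s_0M/16}$. By the Hahn--Banach theorem in $C(\Omega)$, we have $\sup_\Omega|1-T|\le e^{1-s_0M/16}$ whenever $L\ge L_0+4M$. Take $M=\lfloor(L-L_0)/4\rfloor$, and use $|1-T|\le1$ on the exceptional event and for small $L$.
\end{proof}

The third lemma limits what any density can achieve. It allows for the possibility that a heavily sampled part of the lattice helps to represent distant frequencies.

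\begin{lemma}\label{lem:budget}
Let $\alpha>0$. For any $K$ and $\rho$, let $P$ project onto $V_\Omega(\Lambda)$, and put $q(\omega)=\E\|Pe_\omega\|_X^2$ and $t_\omega=-\log(1-q(\omega))$. Then $1-q(\omega)/\alpha=\Phi(t_\omega)$ and
\[
\sum_\omega t_\omega\le K^+:=K+\frac{\sqrt K}{2(1-\alpha)} .
\]
\end{lemma}

\begin{proof}
The identity follows from $0\le q\le\alpha$. Put $p(\omega)=1-e^{-K\rho(\omega)}$, and construct the variables $U_\omega$ so that $\Gamma_1=\{\omega:U_\omega\le p(\omega)\}$. Fix $s\in[0,\alpha]$. The projection onto $V_\Omega(\Lambda\cup\Lambda_s)$ dominates $P$. It has the form $P_s+P'$, where $P'$ projects onto a space of dimension at most $\#(\Lambda\setminus\Lambda_s)$. By Lemma~\ref{lem:rank}, $(q(\omega)-s)_+\le\E\|P'e_\omega\|_X^2$. Summing over $\omega$ gives
\begin{equation}\label{eq:major}
\sum_\omega(q(\omega)-s)_+\le\E\#(\Lambda\setminus\Lambda_s)\le\sum_\omega(p(\omega)-s)_++\frac{\sqrt K}2,
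\end{equation}
because $\E\#(\Lambda\setminus\Gamma_1)\le\E(K-N)_+=\frac12\E|N-K|\le\frac12\sqrt K$.

For $0\le y<1$ we have
\[
y+\int_0^\alpha\frac{(y-s)_+}{(1-s)^2}\,ds\le-\log(1-y),
\]
with equality when $y\le\alpha$. Integrate \eqref{eq:major} against $(1-s)^{-2}ds$ on $[0,\alpha]$ and add the case $s=0$. The total weight is $1/(1-\alpha)$, and $-\sum\log(1-p(\omega))=K$. The claim follows.
\end{proof}

\subsection{The bound for fixed fields}

\begin{proposition}\label{prop:fixed}
Let $\Omega$ be compact and nonempty, with $\alpha=|\Omega|<1$.
\begin{enumerate}[(a)]
\item For every $t>t_\alpha$ there are $c,C>0$, depending only on $\Omega$, $t$ and $\cL$, such that \eqref{eq:main} holds for all fixed fields $f$, distributions $\mu$ on $\Omega$, densities $\rho$, sets $A\subset\Z^d$, $K\ge1$ and $\lambda\ge0$.
\item For $0<t<t_\alpha$ no such constants exist.
\end{enumerate}
\end{proposition}

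\begin{proof}
(a) Choose $\vartheta<1$ with $p:=1-e^{-\vartheta t}>\alpha$. Fix $\omega$ and put $y=\lambda\jb\omega^{2m}$. We construct a random polynomial $T_\omega$ with frequencies in $\Lambda$ such that, for every unit vector $z\in\C^n$,
\begin{equation}\label{eq:one}
\sqrt{\E\mathcal Q(ze_\omega,zT_\omega)}\le C\big(e^{-cD(\omega)}+y^c\big).
\end{equation}
If $D(\omega)=0$ or $y\ge1$, take $T_\omega=0$.

Otherwise let $0\le L<D(\omega)$ be an integer. Then $K\rho\ge t$ on $\omega+Q_L$, and in particular $K\ge tL$. By independent thinning, $\Gamma_\vartheta$ contains a copy of $\omega+(\Lambda_p\cap Q_L)$. Let $T$ be the corresponding polynomial from Lemma~\ref{lem:exp}. Put $T_\omega=e_\omega T$ if $N\le K$, and $T_\omega=0$ if not. Lemma~\ref{lem:exp}, the bound on $\Prob(N>K)$ and Parseval's identity give positive constants with
\[
\E\|e_\omega-T_\omega\|_\mu^2\le C_1e^{-c_2L},\qquad\lambda\|\cL(zT_\omega)\|_X^2\le C_1ye^{C_2L}.
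\]
Take $L=\min\{D(\omega)-1,\lfloor\log(1/y)/(2C_2)\rfloor\}$, where the second entry is infinite if $y=0$. The penalty is then at most $C_1\sqrt y$, and \eqref{eq:one} follows.

We may assume that $\cM_K(f-f_A,\rho)$ is finite. Let $\beta^0$ be the Monte Carlo approximation of $f-f_A$, and put
\[
\beta=\beta^0+\sum_{\omega\in A}\hat f(\omega)T_\omega .
\]
The sum is finite, because $D(\omega)>0$ for at most $K/t$ frequencies. All frequencies of $\beta$ lie in $\Lambda$. The map $(f,\beta)\mapsto\sqrt{\E\mathcal Q(f,\beta)}$ is a seminorm, and the series for $f_A$ converges uniformly. The triangle inequality, \eqref{eq:MC} and \eqref{eq:one} therefore give \eqref{eq:main}.

(b) Let $\mu$ be uniform on $\Omega$ and $\lambda=0$. Let $\rho$ be uniform on $Q_M$ and $K=\lceil t\,\#Q_M\rceil$. Suppose that \eqref{eq:main} holds. Applying it to $f=ze_\omega$ and $A=\{\omega\}$, and using \eqref{eq:linear}, we get $\Phi(t_\omega)\le C^2e^{-2cD(\omega)}$. All but a vanishing fraction of the points of $Q_M$ have $D(\omega)\ge\sqrt M$. Hence $\sum t_\omega\ge(t_\alpha-o(1))\#Q_M$ as $M\to\infty$. This contradicts Lemma~\ref{lem:budget}.
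\end{proof}

\subsection{The optimal density}

\begin{proposition}\label{prop:exact}
Let $0<\alpha<1$, let $\mu$ be uniform on $\Omega$, and let $f$ be a homogeneous field with spectrum $S$.
\begin{enumerate}[(a)]
\item For all $K$, $\rho$ and $\lambda$,
\[
\cE_K(f,\rho)\ge\inf\Big\{\sum_\omega S(\omega)\Phi(t_\omega):\ t_\omega\ge0,\ \sum_\omega t_\omega\le K^+\Big\}.
\]
\item For each $\eps\in(0,1)$ there are $L,K_0,C$, depending only on $\Omega,\cL,\eps$, such that for $K\ge K_0$ and all $\rho$ and $\lambda$,
\[
\cE_K(f,\rho)\le\sum_\omega S(\omega)\min\Big\{e^{-K\rho(\omega)},\ \Phi\Big(K\min_{\omega+Q_L}\rho\Big)+\eps\Big\}+C\lambda\sum_{\rho(\omega)>0}\jb\omega^{2m}S(\omega).
\]
\item Under the assumptions of Section~\ref{sec:exact}, formula \eqref{eq:exact} holds. Moreover, there are densities $\rho_K$ with $\|\rho_K-\rho_K^*\|_{\ell^1}\to0$ and $\cE_K(f,\rho_K)=(1+o(1))\inf_\rho\cE_K(f,\rho)$.
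\end{enumerate}
\end{proposition}

\begin{proof}
(a) Drop the penalty, and combine \eqref{eq:linear} with Lemma~\ref{lem:budget}.

(b) Let $\Delta_L(p)$ be the expected squared distance in $L^2(\mu)$ from $1$ to the span of the $e_k$ with $k\in\Lambda_p\cap Q_L$. It is a polynomial in $p$. By Lemma~\ref{lem:rank} it decreases to $(1-p/\alpha)_+$ as $L\to\infty$. By Dini's theorem we can fix $L$ so that $\Delta_L(p)\le(1-p/\alpha)_++\eps/3$ on $[0,1]$.

If $\rho(\omega)>0$, let $T_\omega$ be the projection in $L^2(\mu)$ of $e_\omega$ onto the span of the $e_k$ with $k\in\Lambda\cap(\omega+Q_L)$. It is a uniquely determined polynomial, since $\alpha>0$. The error $\|e_\omega-T_\omega\|_\mu^2$ is at most one and vanishes when $\omega\in\Lambda$. Its mean is therefore at most $e^{-K\rho(\omega)}$.

Put $t=K\min_{\omega+Q_L}\rho$ and $\vartheta=1-\eps/3$. Comparison with $\Gamma_\vartheta$ also gives, for large $K$,
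\[
\E\|e_\omega-T_\omega\|_\mu^2\le\Delta_L(1-e^{-\vartheta t})+\Prob(N>K)\le\Phi(\vartheta t)+\frac{2\eps}3\le\Phi(t)+\eps .
\]
The last step uses the convexity of $\Phi$ and $\Phi(0)=1$. If $\rho(\omega)=0$, both bounds hold with $T_\omega=0$.

There are only finitely many possibilities for $e_{-\omega}T_\omega$. Hence $\|\cL(zT_\omega)\|_X^2\le C\jb\omega^{2m}\|z\|^2$ for $z\in\C^n$. Take $\beta=\sum\hat f(\omega)T_\omega$, which is a finite sum. The cross terms in $\E\mathcal Q(f,\beta)$ vanish by homogeneity, and (b) follows.

(c) For $\xi\ne0$, the convex function $t\mapsto h(\xi)\Phi(t)+\theta t/\alpha$ on $[0,\infty)$ is minimised at
\[
\tau(\xi)=\min\{t_\alpha,\log_+(h(\xi)/\theta)\}.
\]
With $\tau(0)=t_\alpha$, the function $\tau$ is continuous, compactly supported and nonincreasing along rays. Scaling gives $\vol\{h\ge y\}=vy^{-b}$, and so $\int_{h<y}h=\frac{vb}{1-b}y^{1-b}$. Using $\Phi(\tau)=\alpha^{-1}\int_\tau^{t_\alpha}e^{-y}dy$ and the definition of $\theta$, we find
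\begin{align*}
\int\tau\,d\xi&=v\theta^{-b}\int_0^{t_\alpha}e^{-by}\,dy=1,\\
E_*:=\int h\,\Phi(\tau)\,d\xi&=\frac{vb}{\alpha(1-b)}\int_0^{t_\alpha}e^{-y}(\theta e^y)^{1-b}\,dy=\frac{b\,\theta}{\alpha(1-b)} .
\end{align*}
Put $R=K^{1/d}$. We write $R^{-d}\sum_\omega$ as an integral over $\xi\in\R^d$ by setting $\omega=\lfloor R\xi\rfloor$ coordinatewise. Then $R^aS(\omega)\to h(\xi)$ for $\xi\ne0$, and $\jb\omega\ge R|\xi|/\sqrt d$.

For the lower bound, (a) gives
\[
R^{a-d}\inf_\rho\cE_K(f,\rho)\ge R^{-d}\sum_\omega\min_{t\ge0}\Big(R^aS(\omega)\Phi(t)+\frac{\theta t}\alpha\Big)-\frac\theta\alpha\frac{K^+}K .
\]
By Fatou's lemma, the lower limit is at least $\int(h\Phi(\tau)+\theta\tau/\alpha)\,d\xi-\theta/\alpha=E_*$.

For the upper bound fix $\eta>0$. Choose $r>0$ so small that $a\int\log_+(r/|\xi|)\,d\xi<1-(1+\eta)^{-d}$. By dominated convergence, the numbers
\[
\frac1K\Big(\tau\big((1+\eta)\omega/R\big)+a\log_+\frac{rR}{\jb\omega}\Big)
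\]
have sum less than one for large $K$. Put the remaining mass at the origin, and call the resulting density $\rho_{K,\eta}$.

Apply (b) to this density. It is supported in a ball of radius $O(R)$, and $S(\omega)\le C\jb\omega^{-a}$. Enlarging the radius in \eqref{eq:lambda} by a fixed factor changes the sum by a bounded factor, so the penalty term is $o(R^{d-a})$. The logarithmic term in the density gives the integrable majorant
\[
R^aS(\omega)e^{-K\rho_{K,\eta}(\omega)}\le g(\xi):=C\min\{r^{-a},|\xi|^{-a}\}.
\]
For fixed $L$, the lower limit of $K\min_{\omega+Q_L}\rho_{K,\eta}$ is at least $\tau((1+\eta)\xi)$. The reverse Fatou lemma yields
\[
\limsup_{K\to\infty}R^{a-d}\cE_K(f,\rho_{K,\eta})\le\int\min\Big\{g(\xi),\ h(\xi)\big(\Phi(\tau((1+\eta)\xi))+\eps\big)\Big\}\,d\xi .
\]
The left side does not depend on $\eps$. Letting $\eps\to0$, dominated convergence bounds it by $\int h(\xi)\Phi(\tau((1+\eta)\xi))\,d\xi=(1+\eta)^{a-d}E_*$. Since $\eta$ is arbitrary, \eqref{eq:exact} follows.

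Finally, the normalising sum in \eqref{eq:density} is $(1+o(1))K$ by dominated convergence, so $K\rho_K^*(\omega)\to\tau(\xi)$. By Fatou's lemma,
\[
\liminf_{K\to\infty}\sum_\omega\min\{\rho_{K,\eta}(\omega),\rho_K^*(\omega)\}\ge\int\tau((1+\eta)\xi)\,d\xi=(1+\eta)^{-d}.
\]
Thus $\limsup\|\rho_{K,\eta}-\rho_K^*\|_{\ell^1}\le2-2(1+\eta)^{-d}$. Take $\rho_K=\rho_{K,\eta_K}$ with $\eta_K\to0$ slowly enough.
\end{proof}

\subsection{Rates}

\begin{corollary}\label{cor:rates}
Let $\lambda=0$.
\begin{enumerate}[(a)]
\item If $\sum\jb\omega^s\|\hat f(\omega)\|\le1$, then \eqref{eq:barron} holds for every $\mu$ on $\Omega$, with $C$ depending only on $\Omega$ and $s$.
\item If $\alpha>0$, the upper bound in \eqref{eq:gevrey} holds for every $\mu$ on $\Omega$, and the lower bound holds for uniform $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $B_R=\{\omega\in\Z^d:|\omega|\le R\}$, so that $\#B_R\sim v_dR^d$. We may assume that $K$ is large.

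(a) Fix $t=t_\alpha+1$, and let $R$ be the largest integer with $2t\,\#B_R\le K$. Put $A=B_{R/2}$. Spread half of the mass of $\rho$ uniformly on $B_R$. Distribute the other half in proportion to $\|\hat f\|$ outside $A$, or arbitrarily if $f=f_A$. Then $D\ge R/(2\sqrt d)$ on $A$, and
\[
\cM_K(f-f_A,\rho)\le\frac2K\Big(\sum_{\omega\notin A}\|\hat f(\omega)\|\Big)^2\le\frac2K(R/2)^{-2s}.
\]
Now apply \eqref{eq:main}.

(b) Fix $t>t_\alpha$, let $R$ be the largest integer with $t\,\#B_R\le K$, and let $\rho$ be uniform on $B_R$. Then $D(\omega)\ge(R-|\omega|)_+/\sqrt d$. Apply \eqref{eq:main} with $A=\Z^d$, and split the sum at $|\omega|=R-R^{(1+\gamma)/2}$. The inner part is at most $C\exp(-c'R^{(1+\gamma)/2})$, and the outer part is at most $\exp(-(\kappa-o(1))R^\gamma)$. Both estimates are uniform on $\mathcal G$. Squaring and letting $t\downarrow t_\alpha$ gives the upper bound.

For the lower bound fix $0<t<t_\alpha$, and let $R$ be the least integer with $t\,\#B_R\ge K^+$. For any $\rho$, Lemma~\ref{lem:budget} gives some $\omega\in B_R$ with $t_\omega\le t$. Take a field with $\|\hat f(k)\|=e^{-\kappa|k|^\gamma}$ for all $k$. By \eqref{eq:linear}, the mean error over its translates is at least $\Phi(t)e^{-2\kappa R^\gamma}$. All translates belong to $\mathcal G$, and $\Phi(t)>0$. Let $K\to\infty$ and then $t\uparrow t_\alpha$.
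\end{proof}

\end{document}
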